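# THE BEST CONDITIONING ATTAINABLE BY LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

Given a bounded closed convex feasible set $K$ in a Banach space, we ask how well the worst lower semicontinuous convex objective on $K$ can be conditioned by a linear perturbation of norm at most $r$. Let $\Lambda(K)$ be the least Lipschitz constant of a 1-strongly convex function on $K$. The resulting condition number equals $\Lambda(K)/r$ if $K$ is finite-dimensional. In general it lies between $\Lambda(K)/r$ and $2\Lambda(K)/r$, and the unit ball of $\ell_2$ attains the upper value. If $\Lambda(K)=+\infty$, some convex problem on $K$ is well-posed and ill-conditioned after every linear perturbation. These facts rest on an exact formula for arbitrary moduli of well-posedness. An application to problems with a gradient constraint is given.

**Keywords:** well-posed optimization problems, condition number, linear perturbations, KKM lemma.

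**AMS subject classification:** 49K40, 90C31, 46B20

## 1 Introduction

Well-posedness requires that approximate solutions of slightly perturbed problems converge to the solution. Well-conditioning requires that exact solutions move at most in proportion to the perturbation. Zolezzi [1] showed that in general neither property implies the other. He also bounded the condition number by means of the modulus of well-posedness, his model case being a uniformly convex objective under linear perturbations.

By Stegall's principle [2], on a weakly compact convex set every proper lower semicontinuous objective which is bounded below becomes well-posed after an arbitrarily small linear perturbation. We ask what conditioning can be obtained in the same way. Fix a bounded closed convex feasible set $K$ and a number $r>0$. Let the objective be chosen as badly as possible, and then a linear perturbation of norm at most $r$ as well as possible. Which modulus of well-posedness and which condition number result? It turns out that the model case of [1] governs all the others: the answer depends only on the uniformly convex Lipschitz functions carried by $K$.

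Quadratic growth at the minimizer is dual to Lipschitz smoothness of the conjugate function. Density of Lipschitz smooth points was obtained in [3] and [4] under smoothness assumptions on the space. The closest earlier result is due to Wang [5, Th. 1.6]: every continuous convex function on a Banach space has a dense set of such points if and only if the space has martingale type 2. That statement is qualitative and concerns the whole space. It does not decide what happens on a given feasible set in, say, $L^q$ with $q>2$. Sets carrying bounded uniformly convex functions are characterized in [6]. Stability bounds for randomly perturbed linear costs on 0/1 polytopes are given in [7]. We know of no earlier exact formula for the problem above, even in finite dimensions.

In Section 4 we compute the size of the perturbation needed to guarantee a prescribed modulus. In Section 5 we characterize the sets $K$ on which a convex problem can be well-posed and ill-conditioned for all linear perturbations. In Section 6 we find the best condition number, exactly in finite dimensions and within a sharp factor 2 in general. In Section 7 we find the exponents $q$ for which every convex problem with a gradient constraint can be made well-conditioned in $L^q$.

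## 2 Definitions and notations

Let $X$ be a real Banach space and $K\subset X$ a bounded closed convex set with at least two points. An *objective* is a proper lower semicontinuous function $f:X\to(-\infty,+\infty]$ which is bounded below and equals $+\infty$ outside $K$. For $p\in X^*$ put
$$F(x,p)=f(x)-\langle p,x\rangle,\qquad V(p)=\inf_x F(x,p)=-f^*(p).$$
*Problem* $(p)$ is to minimize $F(\cdot,p)$. Its solution set is $\operatorname{argmin}(p)$, and $\delta\text{-argmin}(p)=\{x:F(x,p)\le V(p)+\delta\}$.

As in [1], problem $(p)$ is *well-posed* if it has a unique solution $u$, and $x_n\to u$ whenever $p_n\to p$ and $F(x_n,p_n)-V(p_n)\to0$. Since $K$ is bounded, it suffices to check this with $p_n=p$.

If $\operatorname{argmin}(p)=\{u\}$ and all nearby problems have solutions, the *condition number* is
$$c(f,p)=\limsup_{h\to0}\ \sup\{\|m-u\|/\|h\|:\ m\in\operatorname{argmin}(p+h)\}.\tag{1}$$
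Otherwise we put $c(f,p)=+\infty$. The problem is *well-conditioned* if $c(f,p)<+\infty$, and *ill-conditioned* if not.

A *gauge* is a continuous nondecreasing function $\varphi:[0,+\infty)\to[0,+\infty)$ which vanishes exactly at $0$. Problem $(p)$ has *growth* $\varphi$ if, for some $u$,
$$F(x,p)\ge V(p)+\varphi(\|x-u\|),\qquad x\in X.\tag{2}$$
Then it is well-posed with solution $u$. By conjugation, (2) with $\varphi(t)=t^2/(2M)$ is equivalent to
$$f^*(p+h)\le f^*(p)+\langle h,u\rangle+M\|h\|^2/2,\qquad h\in X^*.\tag{3}$$

For a nonempty bounded set $S\subset X$, let $\Lambda(S,\varphi)\in[0,+\infty]$ be the infimum of those $r$ for which there exist $\Phi:S\to\mathbb R$ and $p_u\in X^*$, $u\in S$, such that
$$\|p_u\|\le r,\qquad \Phi(x)\ge\Phi(u)+\langle p_u,x-u\rangle+\varphi(\|x-u\|),\qquad x,u\in S.\tag{4}$$
Such a $\Phi$ is $r$-Lipschitz. The number $\Lambda(S,\varphi)$ increases with $S$, and $\Lambda(S,a\varphi)=a\Lambda(S,\varphi)$ for $a>0$. By the Hahn–Banach theorem it is unchanged if $X$ is replaced by a subspace containing $S$.

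We write $\Lambda(K)=\Lambda(K,t^2/2)$. This is the least Lipschitz constant of a function on $K$ which is *1-strongly convex*, i.e.
$$\Phi(\lambda x+(1-\lambda)y)\le\lambda\Phi(x)+(1-\lambda)\Phi(y)-\lambda(1-\lambda)\|x-y\|^2/2,\qquad 0\le\lambda\le1.$$
Indeed, this inequality follows from (4) with $u=\lambda x+(1-\lambda)y$. Conversely, an $r$-Lipschitz 1-strongly convex function has an $r$-Lipschitz convex extension to $X$, and the subgradients of the extension satisfy (4).

## 3 Examples

If $\varphi(t)=t^2/2$, then exchanging $x$ and $u$ in (4) and adding gives
$$\langle p_x-p_u,x-u\rangle\ge\|x-u\|^2.\tag{5}$$
Hence $\Lambda(K)\ge\frac12\operatorname{diam}K$.

**Example 3.1** The unit ball of a Hilbert space has $\Lambda=1$: take $\Phi(x)=\|x\|^2/2$ and $p_u=u$. The set $\{x:|x|\le1\text{ a.e.}\}$ in $L^1(0,1)$ also has $\Lambda=1$: take $\Phi(x)=\frac12\int x^2$ and $p_u=u$.

**Example 3.2** Let $X=\ell_q$ or $\ell_q^n$, $2\le q\le\infty$, and let $q'$ be the conjugate exponent. Let $a\in X$ have positive coordinates and $K=\{x:|x_i|\le a_i\text{ for all }i\}$. Then
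$$\Lambda(K)=\|a\|_{q'}.\tag{6}$$
If the right side is finite, $\Phi(x)=\frac12\sum x_i^2$ and $p_u=u$ give the upper bound. Conversely, assume (4). Let $u=\sum_{i\le k}\epsilon_ia_ie_i$, where the $\epsilon_i$ are independent uniform signs. Applying (5) to points which differ in one sign, we get $\mathbb E\,\epsilon_i\langle p_u,e_i\rangle\ge a_i$. Thus for $b_i\ge0$
$$\sum_{i\le k}a_ib_i\le\mathbb E\Big\langle p_u,\sum_{i\le k}\epsilon_ib_ie_i\Big\rangle\le r\|b\|_q,$$
and (6) follows.

**Example 3.3** Let $K\subset C[0,1]$ be the set of trajectories with $x(0)=x'(0)=0$ and $|x''|\le1$. Take
$$\Phi(x)=\tfrac12\int_0^1x'^2,\qquad\langle p_u,y\rangle=u'(1)y(1)-\int_0^1u''y.$$
Then $\Phi(x)-\Phi(u)-\langle p_u,x-u\rangle=\frac12\int(x'-u')^2\ge\frac12\|x-u\|_\infty^2$. Hence $\Lambda(K)\le2$.

## 4 An approach by the KKM lemma

The KKM lemma [8] states that closed sets, one for each vertex of a simplex, have a common point provided that every face is covered by the sets assigned to its vertices. We use it to show that if every objective can be perturbed so as to grow at some point, then a single objective can be perturbed so as to grow at every point. The argument resembles the proofs of existence of equilibrium prices and of envy-free rents in [9] and [10].

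**Lemma 4.1** *For every gauge $\varphi$ we have $\Lambda(K,\varphi)=\sup\{\Lambda(S,\varphi):S\subset K\text{ finite}\}$.*

*Proof.* Let $r$ exceed the supremum. On every finite $S$, after adding a constant to $\Phi$, system (4) has a solution with $|\Phi|\le r\operatorname{diam}K$. Consider the product over $u\in K$ of the sets
$$[-r\operatorname{diam}K,\ r\operatorname{diam}K]\times\{p:\|p\|\le r\},$$
with the weak\* topology on the balls. This space is compact, and the inequalities (4) define closed subsets with the finite intersection property. Hence (4) is solvable on $K$. □

**Lemma 4.2** *Let $\varphi$ be a gauge and $0\le r<\Lambda(K,\varphi)$. There exists a convex objective such that no problem $(p)$ with $\|p\|\le r$ has growth $\varphi$. Its domain can be taken to be a polytope, on which it is continuous and strictly convex.*

*Proof.* By Lemma 4.1 there is $S=\{x_1,\dots,x_N\}\subset K$ with $\Lambda(S,\varphi)>r$. Let $C_i$ be the set of those $y\in\mathbb R^N$ such that, for some $p$ with $\|p\|\le r$,
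$$y_j\ge y_i+\langle p,x_j-x_i\rangle+\varphi(\|x_j-x_i\|),\qquad j=1,\dots,N.$$
Each $C_i$ is closed, by weak\* compactness. The sets $C_i$ have no common point, because such a point would solve (4) on $S$.

We claim that they do not cover $\mathbb R^N$. Fix $R>r\operatorname{diam}S$ and consider the simplex $\Delta$ with vertices $-NRe_i$. Every $y\in\Delta$ has a coordinate $y_j\le-R$. So if $y\in\Delta\cap C_i$, then
$$y_i\le y_j+r\operatorname{diam}S<0.$$
Therefore a point of a face of $\Delta$ can belong to $C_i$ only if $-NRe_i$ is a vertex of that face. If the $C_i$ covered $\Delta$, the KKM lemma would give a common point. This proves the claim.

Take $y\notin\bigcup C_i$ and define on $P=\operatorname{conv}S$
$$f_0(x)=\min\Big\{\sum\lambda_iy_i:\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_ix_i=x\Big\},$$
with $f_0=+\infty$ elsewhere. This function is polyhedral, hence continuous on $P$. Given $p$ with $\|p\|\le r$, let $i$ minimize $y_i-\langle p,x_i\rangle$. Then $x_i$ solves problem $(p)$ for $f_0$, and $f_0(x_i)=y_i$. Since $f_0(x_j)\le y_j$ for every $j$, growth $\varphi$ would imply $y\in C_i$. So $f_0$ has the first required property.

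Finally, let $e$ be continuous and strictly convex on $P$. Suppose that for every $k$ the objective $f_0+e/k$ satisfies (2) with some $u_k\in P$ and $\|p_k\|\le r$. Along a subsequence, $u_k$ and the restrictions of $p_k$ to $\operatorname{span}P$ converge. Passing to the limit and extending the limit functional, we obtain (2) for $f_0$ with $\|p\|\le r$, which is impossible. Hence some $f_0+e/k$ has all the required properties. □

The next lemma is a case of Stegall's principle. We include the usual category proof (compare [11]).

**Lemma 4.3** *Let $\Lambda(K,\varphi)<+\infty$ for some gauge $\varphi$. For every objective, $\operatorname{argmin}(p)\ne\emptyset$ for a dense set of $p$. For a convex objective this holds for every $p$.*

*Proof.* Let (4) hold on $K$. Let $O_n$ be the set of those $p$ such that $\delta\text{-argmin}(p)$ has diameter less than $1/n$ for some $\delta>0$. It is open because $K$ is bounded.

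Given $p$ and $\lambda>0$, choose $\delta>0$ with $2\delta<\lambda\varphi(1/(3n))$. Let $u$ minimize $F(\cdot,p)-\lambda\Phi$ on $K$ up to $\delta$, and put $p'=p+\lambda p_u$. By (4),
$$F(x,p')\ge F(u,p')-\delta+\lambda\varphi(\|x-u\|),\qquad x\in K.$$
So every $x\in\delta\text{-argmin}(p')$ satisfies $\|x-u\|<1/(3n)$. Thus $p'\in O_n$, and $\|p'-p\|\le\lambda r$. By Baire's theorem $\bigcap O_n$ is dense. For $p$ in this set, the nested closed sets $\delta\text{-argmin}(p)$ have a common point by completeness.

Now let $f$ be convex and $p$ arbitrary. The sets $A_n=(1/n)\text{-argmin}(p)$ are closed and convex, and the numbers $\mu_n=\inf_{A_n}\Phi$ increase to a finite limit. Choose $x_n\in A_n$ with $\Phi(x_n)\le\mu_n+1/n$. If $k\ge n$, then (4) at $u=(x_n+x_k)/2\in A_n$ gives
$$2\varphi(\|x_n-x_k\|/2)\le\mu_k-\mu_n+2/n.$$
Hence $x_n$ converges, and its limit lies in every $A_n$. □

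**Theorem 4.1** *For every gauge $\varphi$,*
$$\sup_f\ \inf\{\|p\|:\ \text{problem }(p)\text{ has growth }\varphi\}=\Lambda(K,\varphi),\tag{7}$$
*whether $f$ ranges over all objectives or over the convex ones. Moreover $\Lambda(K,\varphi)$ is the infimum of those $r\ge0$ such that*
$$\mathbb E\,\varphi(\|Z_1-Z_0\|)\le r\,\mathbb E\,\|\mathbb E(Z_1\mid Z_0)-Z_0\|\tag{8}$$
*for all identically distributed random variables $Z_0,Z_1$ with finitely many values in $K$.*

*Proof.* Lemma 4.2 gives $\ge$ in (7), using convex objectives only. For the converse, let (4) hold on $K$, and let $f$ be any objective and $\varepsilon>0$. By Lemma 4.3 applied to $f-\Phi$, there is $h$ with $\|h\|<\varepsilon$ such that $f-\Phi-h$ attains its minimum on $K$ at some $u$. Then for $x\in K$
$$F(x,h)-F(u,h)\ge\Phi(x)-\Phi(u)\ge\langle p_u,x-u\rangle+\varphi(\|x-u\|).$$
So problem $(h+p_u)$ has growth $\varphi$, and $\|h+p_u\|\le r+\varepsilon$. This proves (7).

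Taking expectations in (4) with $u=Z_0$ and $x=Z_1$ gives (8). Conversely, let $r<\Lambda(S,\varphi)$ for a finite $S\subset K$. Let $\mathcal A$ be the set of real matrices $\alpha$ on $S\times S$ such that
$$\alpha(u,x)\le\Phi(x)-\Phi(u)-\langle p_u,x-u\rangle$$
for some $\Phi$ and some $p_u$ of norm at most $r$. It is the sum of a polyhedral cone and a compact convex set, so it is closed and convex. It does not contain the matrix $\varphi(\|x-u\|)$. By separation there is $\pi\neq0$ with
$$\sum\pi(u,x)\varphi(\|x-u\|)>\sup_{\alpha\in\mathcal A}\sum\pi(u,x)\alpha(u,x).$$
Since the supremum is finite, $\pi$ is nonnegative and has equal marginals. The supremum then equals $r\sum_u\|\sum_x\pi(u,x)(x-u)\|$. After normalization, $\pi$ is the law of a pair violating (8). Lemma 4.1 concludes the proof. □

## 5 Well-posedness without well-conditioning

We say that problem $(p)$ has *growth of order* $\varphi$ if it has growth $t\mapsto a\varphi(at)$ for some $a>0$.

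**Theorem 5.1** *Let $\varphi$ be a gauge.*

*(i) If $\Lambda(K,\varphi(a\,\cdot))<+\infty$ for some $a>0$, then for every objective problem $(p)$ has growth of order $\varphi$ for a dense set of $p\in X^*$.*

*(ii) Otherwise there exists a convex objective with compact sublevel sets such that every problem $(p)$, $p\in X^*$, is well-posed, and none has growth of order $\varphi$.*

*Proof.* For (i), fix $p_0$ and apply (7) to the objective $f-p_0$ and the gauge $\varepsilon\varphi(a\,\cdot)$, with $\varepsilon$ small.

For (ii), put $\varphi_n(t)=\varphi(4^{-n}t)$ for $n\ge1$. Lemma 4.2, applied to $\varphi_n$ and $r=n$, gives an objective $f_n$ whose domain is a polytope $P_n$. We may assume $\min f_n=0$. Let $F_n$, $V_n$ and $m_n(p)$ denote the corresponding perturbed function, value and unique minimizer. Define
$$f(x)=\inf\Big\{\sum_n2^{-n}f_n(x_n):\ x_n\in P_n,\ \sum_n2^{-n}x_n=x\Big\}.$$
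On the compact space $\prod P_n$ the first sum is lower semicontinuous, while the second is continuous with values in $K$. Hence the infimum is attained when finite, and $f$ is a convex objective with compact sublevel sets.

For fixed $p$ the numbers $V_n(p)$ are bounded. Minimizing term by term, we find that $V(p)=\sum2^{-n}V_n(p)$ and that the only solution of problem $(p)$ is $u=\sum2^{-n}m_n(p)$. Every minimizing sequence eventually lies in a sublevel set of $f$, hence converges to $u$. So problem $(p)$ is well-posed.

Suppose it has growth $a\varphi(a\,\cdot)$. Choose $n\ge\|p\|$ with $2^{-n}\le a$. For $z\in P_n$ put $x=u+2^{-n}(z-m_n(p))$. Then
$$2^{-n}[F_n(z,p)-V_n(p)]\ge F(x,p)-V(p)\ge2^{-n}\varphi_n(\|z-m_n(p)\|),$$
against the choice of $f_n$. □

The following link between quadratic growth and conditioning is well known. For its first part compare [1, Example 4.1].

**Lemma 5.1** *If problem $(p)$ has growth $t^2/(2M)$ and all nearby problems have solutions, then $c(f,p)\le2M$. If $c(f,p)<+\infty$, then problem $(p)$ has growth $t^2/(2M)$ for some $M$.*

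*Proof.* Let $m\in\operatorname{argmin}(p+h)$. In the first case,
$$\|m-u\|^2/(2M)\le F(m,p)-F(u,p)\le\langle h,m-u\rangle,$$
so $\|m-u\|\le2M\|h\|$. In the second case, for small $h$ and some constant $C$,
$$f^*(p+h)-f^*(p)-\langle h,u\rangle\le\langle h,m-u\rangle\le C\|h\|^2.$$
For every $h$ the left side is at most $\|h\|\operatorname{diam}K$. Hence (3) holds for some $M$. □

Theorem 5.1 and Lemmas 4.3 and 5.1 now give the following alternative.

**Corollary 5.1** *If $\Lambda(K)<+\infty$, then for every convex objective problem $(p)$ is well-posed and well-conditioned for a dense set of $p$. If $\Lambda(K)=+\infty$, then for some convex objective problem $(p)$ is well-posed and ill-conditioned for every $p$.*

We can also decide when Stegall's principle holds with a modulus whose order does not depend on the objective. By [6, Th. 6.1], $K$ is super weakly compact if and only if it carries a bounded convex function $\psi$ which is uniformly convex. The last condition means that for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that
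$$\psi(x)+\psi(y)-2\psi((x+y)/2)\ge\delta(\varepsilon)\quad\text{if }x,y\in K,\ \|x-y\|\ge\varepsilon.\tag{9}$$

**Corollary 5.2** *The set $K$ is super weakly compact if and only if there is a gauge $\varphi$ such that, for every objective, some problem $(p)$ has growth of order $\varphi$.*

*Proof.* By Theorem 5.1 the second property means that (4) is solvable on $K$ for some gauge. A solution $\Phi$ is bounded, convex and uniformly convex.

Conversely, let $\psi:K\to[0,1]$ be convex and satisfy (9). The function $\psi_k(x)=\inf_{z\in K}[\psi(z)+k\|x-z\|]$ is convex and $k$-Lipschitz on $X$. For $x\in K$ the infimum may be restricted to $\|x-z\|\le2/k$. Hence
$$\psi_k(x)+\psi_k(u)-2\psi_k((x+u)/2)\ge\delta(1/k)\quad\text{if }x,u\in K,\ \|x-u\|\ge5/k.$$
The function $\Phi=\sum2^{-k}\psi_k$ is convex and Lipschitz. For such $x,u$ and $p_u\in\partial\Phi(u)$,
$$\Phi(x)-\Phi(u)-\langle p_u,x-u\rangle\ge\Phi(x)+\Phi(u)-2\Phi((x+u)/2)\ge2^{-k}\delta(1/k).$$
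So (4) holds with a suitable gauge. □

## 6 The condition number

For $r>0$ consider
$$\kappa(K,r)=\sup_f\ \inf_{\|p\|\le r}c(f,p),$$
where $f$ ranges over the convex objectives. Growth is a global property, while $c(f,p)$ is local. So the lower bound on $\kappa$ needs a further argument.

In the next three lemmas $X$ has finite dimension $n$ and $P\subset X$ is compact and convex with nonempty interior. Let $\mathcal G(P)$ be the class of conjugates of proper lower semicontinuous convex functions with domain in $P$. These are the finite convex functions $g$ on $X^*$ with all subgradients in $P$, or equivalently with $g(p+h)\le g(p)+\max_{x\in P}\langle h,x\rangle$ for all $p,h$. The class is stable under translations, addition of constants, convex combinations and finite-valued suprema. Put
$$\sigma(g,p)=\limsup_{h\to0}\ [g(p+h)+g(p-h)-2g(p)]/\|h\|^2.$$
Second differences of convex functions are nonnegative, so $\sigma(g_1+g_2,p)\ge\sigma(g_1,p)$ if $g_2$ is convex.

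We use Alexandrov's theorem in the following form, see [12]. If $g$ is finite and convex, then for almost every $p$ there exist $u$ and a symmetric nonnegative operator $A:X^*\to X$ such that
$$g(p+h)=g(p)+\langle h,u\rangle+\tfrac12\langle h,Ah\rangle+o(\|h\|^2),\qquad\sup_{m\in\partial g(p+h)}\|m-u-Ah\|=o(\|h\|).\tag{10}$$

**Lemma 6.1** *For a convex objective $f$ we have $\sigma(f^*,p)\le c(f,p)$ for every $p$, with equality almost everywhere.*

*Proof.* Here $\operatorname{argmin}(p)=\partial f^*(p)$. Let $c(f,p)<C$ and let $m$ be a selection of minimizers. For small $h$,
$$f^*(p+h)-f^*(p)-\langle h,u\rangle=\int_0^1\langle h,m(p+th)-u\rangle\,dt\le C\|h\|^2/2.$$
Adding the inequalities for $h$ and $-h$ gives $\sigma(f^*,p)\le C$. Where (10) holds for $f^*$, we have $c(f,p)=\|A\|$ and $\sigma(f^*,p)=\max_{\|h\|=1}\langle h,Ah\rangle$. These agree by the Cauchy–Schwarz inequality for $A$. □

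**Lemma 6.2** *For every Lebesgue null set $N\subset X^*$ there is $v\in\mathcal G(P)$ with $\sigma(v,p)=+\infty$ for all $p\in N$.*

*Proof.* Take open sets $U_k\supset N$ of measure at most $2^{-k}$. Let $\rho$ be the probability density proportional to $e^{-\|p\|}+\sum_k\mathbf 1_{U_k}(p)$. It tends to $+\infty$ at every point of $N$.

By McCann's theorem [13], an absolutely continuous probability measure on $\mathbb R^n$ is carried to any given probability measure by the gradient of a convex function. Let $v$ be such a function for $\rho$ and the uniform distribution on $P$. Since $\rho>0$, the function $v$ is finite everywhere and $\nabla v\in P$ almost everywhere. So $v\in\mathcal G(P)$.

Suppose $\sigma(v,p)<C<+\infty$ and take $u\in\partial v(p)$. For small $h$,
$$0\le\tilde v(h):=v(p+h)-v(p)-\langle h,u\rangle\le C\|h\|^2.$$
If $m\in\partial v(p+h)$ and $\|k\|=\|h\|$ is small, then
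$$\langle k,m-u\rangle\le\tilde v(h+k)-\tilde v(h)\le4C\|h\|^2.$$
So, for small $t$, $\nabla v$ maps the ball $B(p,t)$ into $B(u,4Ct)$. It follows that $\int_{B(p,t)}\rho=O(t^n)$, whence $p\notin N$. □

The next proof combines an iteration of the kind used in martingale renormings [14] with the local step of Perron's method.

**Lemma 6.3** *Let $M>0$, and let $f_0$ be a convex objective with domain in $P$ such that no problem $(p)$ with $\|p\|\le r$ has growth $t^2/(2M)$. Then some $w\in\mathcal G(P)$ satisfies $\sigma(w,p)\ge M$ for almost every $p$ with $\|p\|\le r$.*

*Proof.* Call a continuous function $g$ on $X^*$ *admissible* if $t\mapsto g(p+th)-M\|h\|^2t^2/2$ is concave for all $p,h$. This is equivalent to $Tg=g$, where
$$Tg(p)=\sup_h\ \tfrac12\big[g(p+h)+g(p-h)-M\|h\|^2\big]\ge g(p).$$
Fix a Euclidean norm $|\cdot|$ on $X^*$. For small $\varepsilon$ and large $C$, the function $C+\varepsilon|p|^2$ is an admissible majorant of $g_0=f_0^*$. Since $T$ preserves order, the increasing sequence $T^kg_0$ stays below every admissible majorant of $g_0$. Its terms belong to $\mathcal G(P)$. So does its limit $w$, and $Tw=w$. Thus $w$ is the least admissible majorant of $g_0$.

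Being convex and admissible, $w$ is differentiable and
$$w(p+h)\le w(p)+\langle h,\nabla w(p)\rangle+M\|h\|^2/2.$$
If $w(p)=g_0(p)$, this gives (3) for $f_0$. Hence $w(p)>g_0(p)$ whenever $\|p\|\le r$.

Now let $\|p\|\le r$, let (10) hold for $w$ at $p$, and suppose $\sigma(w,p)<M$. For small $\varepsilon>0$ the quadratic form $Q(h)=\langle h,Ah\rangle+\varepsilon|h|^2$ satisfies $Q(h)\le M\|h\|^2$. So
$$\psi(p+h)=w(p)+\langle h,u\rangle+Q(h)/2-\eta$$
is admissible. Choose first a small closed ball $U$ centered at $p$, and then a small $\eta>0$, so that $\psi>g_0$ on $U$ and $\psi>w$ on $\partial U$.

Let $\tilde w=\min(w,\psi)$ on $U$ and $\tilde w=w$ elsewhere. Concavity on a line is a local property and is preserved by minima. Hence $\tilde w$ is an admissible majorant of $g_0$. But $\tilde w(p)<w(p)$, a contradiction. □

We return to an arbitrary Banach space $X$.

**Theorem 6.1** *For every $r>0$,*
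$$\Lambda(K)/r\le\kappa(K,r)\le2\Lambda(K)/r.\tag{11}$$
*If $K$ is finite-dimensional, then $\kappa(K,r)=\Lambda(K)/r$. If $K$ is the unit ball of $\ell_2$, then $\kappa(K,r)=2\Lambda(K)/r$.*

*Proof.* *Upper bound.* If $M>\Lambda(K)/r$, then $\Lambda(K,t^2/(2M))<r$. Theorem 4.1 and Lemmas 4.3 and 5.1 give $\kappa(K,r)\le2M$.

*A reduction.* Consider objectives with domain in a finite-dimensional compact convex set $P\subset K$. After a translation, $P$ has nonempty interior in $Y=\operatorname{span}P$. The solutions of problem $(p)$ depend only on $p|_Y$. Restriction to $Y$ does not increase norms, and every element of $Y^*$ has an extension of the same norm. So the condition numbers, and their infimum over $\|p\|\le r$, are the same in $X$ and in $Y$. We may therefore take $X=Y$.

*Lower bound.* Let $0<M<\Lambda(K)/r$. Lemma 4.2 with $\varphi(t)=t^2/(2M)$ gives an objective $f_0$ with polytopal domain $P$. After the reduction, Lemma 6.3 gives $w$, and Lemma 6.2 gives $v$ for the exceptional null set of $w$. For $0<\varepsilon<1$, let $f$ be the convex objective with
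$$f^*=(1-\varepsilon)w+\varepsilon v.$$
By Lemma 6.1, $c(f,p)\ge\sigma(f^*,p)\ge(1-\varepsilon)M$ for every $p$ with $\|p\|\le r$. This proves (11).

*Finite dimensions.* Apply the reduction with $P=K$. Let $f$ be a convex objective and $M>\Lambda(K)/r$. Let $N$ be a null set outside which $c(f,\cdot)=\sigma(f^*,\cdot)$, and take $v$ from Lemma 6.2. The function $g=(1-\varepsilon)f^*+\varepsilon v$ is the conjugate of an objective. By Theorem 4.1 and (3), there is $p$ with $\|p\|\le r$ and $\sigma(g,p)\le M$. Then $\sigma(v,p)$ is finite, so $p\notin N$. Consequently
$$c(f,p)=\sigma(f^*,p)\le M/(1-\varepsilon),$$
and $\kappa(K,r)\le\Lambda(K)/r$.

*The unit ball of $\ell_2$.* Here $\Lambda(K)=1$. Take $0<\lambda<1/r$ and a positive sequence $\delta\in\ell_2$ with $\lambda r+\|\delta\|_2<1$. Let $\gamma_i$ be the piecewise affine interpolant of $s^2/2$ at the nodes $\delta_i\mathbb Z$. Put $f(x)=\lambda^{-1}\sum\gamma_i(x_i)$ on $K$. The series converges because $\gamma_i(s)\le s^2/2+\delta_i^2/8$.

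The function $\gamma_i(s)-\lambda p_is$ is minimized at the node nearest to $\lambda p_i$, or on the segment between two nodes if there is a tie. For $p$ in a neighborhood of the ball of radius $r$, the product of these sets lies in $K$, hence it equals $\operatorname{argmin}(p)$.

Let $\|p\|\le r$ and $\operatorname{argmin}(p)=\{u\}$. A change of $p_i$ by at most $\delta_i/(2\lambda)$ creates a tie between $u_i$ and an adjacent node. The new problem has a solution at distance $\delta_i$ from $u$. Since $\delta_i\to0$, we get $c(f,p)\ge2\lambda$. Hence $\kappa(K,r)\ge2/r$. □

**Remark 6.1** It is observed after [1, Prop. 4.1] that, for strongly convex objectives, estimating the condition number through the modulus loses a factor 2. For $\kappa$, Theorem 6.1 shows that this factor can always be removed in finite dimensions, and that it cannot be removed in $\ell_2$. We do not determine the exact value of $\kappa$ for general infinite-dimensional sets.

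## 7 Application to the calculus of variations

Let $\Omega\subset\mathbb R^d$ be nonempty, open and bounded. Let $K$ be the set of Lipschitz functions on $\mathbb R^d$ which vanish outside $\Omega$ and satisfy $|\nabla x|\le1$ almost everywhere. We regard $K$ as a compact convex subset of $X=L^q(\Omega)$, $1\le q\le\infty$. By Stegall's principle every objective on $K$ can be made well-posed, whatever $q$ is. Conditioning, however, has a critical exponent.

**Theorem 7.1** *We have $\Lambda(K)<+\infty$ if and only if*
$$q<\infty\quad\text{and}\quad(d-1)q\le2d.\tag{12}$$
*Thus under (12) every convex objective on $K$ is well-posed and well-conditioned for a dense set of linear perturbations. If (12) fails, some convex objective on $K$ is well-posed and ill-conditioned for all of them.*

*Proof.* By Corollary 5.1 it suffices to prove the first assertion.

*Sufficiency.* For $q\le2$ take $\Phi(x)=\frac C2\int x^2$ and $p_u=Cu$, with $C$ large. For $q>2$ satisfying (12), the Sobolev embedding gives $\|y\|_q^2\le C\|y\|^2_{H^{1/2}(\mathbb R^d)}$. Take
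$$\Phi(x)=\tfrac C2\|x\|^2_{H^{1/2}},\qquad p_u=C(1-\Delta)^{1/2}u\,|_\Omega.$$
Since $K$ is bounded in $H^1(\mathbb R^d)$, the $p_u$ are bounded in $L^2(\Omega)$, hence in $L^{q'}(\Omega)$. So (4) holds.

*Necessity for $d\ge2$.* For small $\varepsilon$, the set $\Omega$ contains $n\ge c\varepsilon^{-d}$ disjoint balls $B(t_i,\varepsilon)$. The combinations of the functions $(\varepsilon-|t-t_i|)_+$ with coefficients in $[-1,1]$ belong to $K$. They form an isometric copy of a box in $\ell_q^n$ with $a_i=c'\varepsilon^{1+d/q}$. If $2d/(d-1)<q\le\infty$, then (6) gives
$$\Lambda(K)\ge c''\varepsilon^{1-d+2d/q}\to+\infty\qquad\text{as }\varepsilon\to0.$$

*Necessity for $d=1$.* Here $q=\infty$, and one scale is not enough. By rescaling we may assume $\Omega\supset(0,1)$. Suppose that $\Phi$ is $r$-Lipschitz and 1-strongly convex on $K$. Let $n$ be so large that
$$\delta=1/(20\sqrt n)\le1/6000.$$
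We shall map a torus into $K$ using $n$ scales, and deduce that $r\ge\sqrt n/1280$.

*Step 1: the torus.* Let $b$ vanish outside $[0,1]$ and interpolate affinely the values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$. Then $b$ is orthogonal to affine functions, and
$$|b|\le2,\qquad|b'|\le12,\qquad\int b^2=\tfrac23,\qquad\int b'^2=80.$$
Let $\mathcal I_j$ be the partition of $[0,1)$ into $4^j$ equal half-open intervals, and let $\mathcal I=\bigcup_{0\le j<n}\mathcal I_j$. Put $b_I(t)=b((t-\inf I)/|I|)$. If $J\subsetneq I$, then $b_I$ is affine on $J$. So the $b_I$ are pairwise orthogonal, and $\int b_I^2=\frac23|I|$.

For $\theta\in(\mathbb R/2\pi\mathbb Z)^{\mathcal I}$ define $x_0=0$ and
$$x_{j+1}=x_j+\delta\sum_{I\in\mathcal I_j}|I|\sin\theta_I\,(1-s_I^2)\,b_I,$$
where $s_I$ is the constant slope of $x_j$ on $I\in\mathcal I_j$. If $J'$ is one of the four quarters of $J$, then
$$s_{J'}=s_J+\beta(1-s_J^2),\qquad|\beta|\le12\delta\le\tfrac18,\tag{13}$$
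where $\beta$ is $\delta\sin\theta_J$ times a slope of $b$. By induction all slopes lie in $[-1,1]$. So $\Xi(\theta)=x_n$ defines a smooth map into $K\cap Y$, where $Y=\operatorname{span}\{b_I:I\in\mathcal I\}$.

The function $x_{j+1}'-x_j'$ has mean zero on each $I\in\mathcal I_j$, where $x_j'$ is constant. Hence
$$\int x_j'^2\le80\delta^2j\le\tfrac15,\qquad j\le n.\tag{14}$$

*Step 2: derivatives.* Write $\partial_I=\partial/\partial\theta_I$. The slope $s_J$ depends on $\theta_I$ only if $J\subsetneq I$. If $J\subset I$ and $|J|=4^{-k}|I|$ with $k\ge1$, then
$$|\partial_Is_J|\le12\delta(5/4)^{k-1},\qquad|\partial_I^2s_J|\le12\delta\,2^{k-1}.$$
For $k=1$ this follows from (13). The induction step uses
$$\partial_Is_{J'}=(1-2\beta s_J)\partial_Is_J,\qquad\partial_I^2s_{J'}=(1-2\beta s_J)\partial_I^2s_J-2\beta(\partial_Is_J)^2,$$
together with $(\partial_Is_J)^2\le12\delta\,2^{k-1}$.

Thus the first two derivatives of $1-s_J^2$ are bounded by $24\delta\,2^k$. At each point of $I$, the terms with $J\subsetneq I$ contribute to $\partial_I\Xi$ and to $\partial_I^2\Xi$ at most
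$$\sum_{k\ge1}\delta4^{-k}|I|\cdot24\delta\,2^k\cdot2=48\delta^2|I|.$$
Therefore
$$\partial_I\Xi=\delta|I|\big[\cos\theta_I\,(1-s_I^2)b_I+e_I\big],\qquad|e_I|\le48\delta\mathbf 1_I,\qquad|\partial_I^2\Xi|\le3\delta|I|\mathbf 1_I.\tag{15}$$

*Step 3: averaging.* The set $K\cap Y$ is a compact convex neighborhood of $0$ in the finite-dimensional space $Y$. Mollifying $x\mapsto4\Phi(x/2)$, we obtain a smooth function $\Psi$ near $K\cap Y$ such that
$$|D\Psi(x)y|\le2r\|y\|_\infty,\qquad D^2\Psi(x)(y,y)\ge\|y\|_\infty^2,\qquad y\in Y.$$
Let $H=D^2\Psi(\Xi(\theta))$, and let $\mathbb E$ denote the mean over the torus. By periodicity $\mathbb E\,\partial_I^2(\Psi\circ\Xi)=0$. Each point of $[0,1)$ lies in $n$ intervals of $\mathcal I$, so (15) gives
$$\mathbb E\sum_I|I|^{-1}H(\partial_I\Xi,\partial_I\Xi)=-\mathbb E\,D\Psi(\Xi)\Big(\sum_I|I|^{-1}\partial_I^2\Xi\Big)\le6r\delta n.\tag{16}$$

For $t\in[0,1)$ consider
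$$y_t=\sum_I|I|^{-1}\cos\theta_I\,b_I(t)\,\partial_I\Xi\in Y.$$
By the orthogonality of the $b_I$ and (16),
$$\mathbb E\int_0^1y_t(t)^2\,dt\le\mathbb E\int_0^1H(y_t,y_t)\,dt=\tfrac23\,\mathbb E\sum_I|I|^{-1}\cos^2\theta_I\,H(\partial_I\Xi,\partial_I\Xi)\le4r\delta n.$$
On the other hand, (15) gives
$$y_t(t)=\delta\sum_I\big[\cos^2\theta_I\,(1-s_I^2)b_I(t)^2+\cos\theta_I\,b_I(t)e_I(t)\big].$$
Since $s_I$ does not depend on $\theta_I$, it follows from (14) that
$$\mathbb E\int_0^1y_t(t)\,dt\ge\delta\sum_{j<n}\Big[\tfrac13\Big(1-\mathbb E\int x_j'^2\Big)-96\delta\Big]\ge\delta n\Big(\tfrac4{15}-96\delta\Big)\ge\frac{\delta n}4.$$
By the Cauchy–Schwarz inequality, $(\delta n/4)^2\le4r\delta n$. Hence $r\ge\delta n/64=\sqrt n/1280$. Since $n$ is arbitrarily large, $\Lambda(K)=+\infty$. □

**Remark 7.1** Let $\Omega=(0,1)$ and $q=\infty$. The energy $\frac12\int x'^2$ is bounded and 1-strongly convex on $K$. So the Lipschitz condition which defines $\Lambda(K)$ cannot be replaced by boundedness in Corollary 5.1.

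In this case only the quadratic order is lost. Differences $y$ of elements of $K$ are 2-Lipschitz, so $\|y\|_s^2\ge c_s\|y\|_\infty^{2+2/s}$ for every finite $s$. The sufficiency part of the proof then gives $\Lambda(K,t^\gamma)<+\infty$ in the uniform norm for every $\gamma>2$. By Theorem 5.1, every objective has growth of order $t^\gamma$ for a dense set of perturbations.

**Remark 7.2** The ill-conditioned objectives in Theorem 7.1 are general extended real-valued convex functionals. We do not claim that they can be chosen to be integral functionals.
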